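# The Worst-Case Cost of Accuracy in Fitting Mixtures of Logit Models to Market Shares

Claude

*Autonomous unpublished manuscript*

Mixtures of logit models are a standard description of customer demand, and their nonparametric maximum likelihood estimator solves a convex program. Jagabathula, Subramanian and Venkataraman (2020) show that the conditional gradient algorithm fits the market shares of $n$ products exactly when the feature vectors are distinct and binary. We determine what can be achieved for general features, when the number of features is part of the input. In polynomial time, one can come within $\frac12\log n+2$ of the optimal log-likelihood per sale. The constant $\frac12$ cannot be lowered unless P = NP. For fixed $0<\beta<\frac12$, error $\beta\log n$ is attainable in time $\exp(n^{1-2\beta+o(1)})$, up to a factor polynomial in the input length. The exponent $1-2\beta$ is optimal under the exponential time hypothesis. Both lower bounds hold when each feature has only three levels, some mixture reproduces the shares exactly, and two ordinary logit types reproduce them almost exactly. We obtain the same thresholds for the support finding step of the conditional gradient algorithm, and extend the polynomial-time threshold for estimation to several offer-sets with integer features.

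*Key words*: mixture of logit, nonparametric maximum likelihood, conditional gradient, hardness of approximation

## 1. Introduction

Firms fit choice models to past sales in order to predict how demand responds to changes in assortment and price. A common choice is the mixture of logit models, in which every customer follows a multinomial logit model and tastes vary according to a mixing distribution. Since little is usually known about this distribution, it is attractive to maximize the likelihood over all possible distributions.

Jagabathula, Subramanian and Venkataraman (2020), henceforth JSV, write this problem as a convex program over predicted choice probabilities and apply the conditional gradient (CG) algorithm. Each iteration adds one customer type, obtained from a non-convex *support finding step*. They prove an $O(1/k)$ convergence rate, provided this step is solved. For market share data, that is, a single offer-set, they solve the step whenever every feature vector is an extreme point of the convex hull of the feature vectors. This covers distinct binary vectors, and the algorithm then matches the shares within $n$ iterations. For general features they use heuristics, which perform well in their experiments.

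This leaves open how far the guarantees extend. Exact solution in general is too much to expect, but an estimator needs much less. A nearly optimal likelihood would do, and it would suffice to obtain it when the model is correct. One might also expect the binary case to extend to attributes rated low, medium or high, or to markets in which almost every product is an extreme point.

We show that none of these relaxations helps in the worst case, and we determine how the running time must grow with the accuracy demanded.

**Summary of key results.** Error refers to the negative log-likelihood per sale in excess of its minimum. The number of features may grow with the number of products.

1. *An estimator for arbitrary features.* For any $1\le s\le n$, we build a support of $n^{O(s)}$ types by convex programming, without looking at the sales. Optimizing the proportions gives error at most $\frac12\log(n/s)+2$ on market share data (Theorem 1). No sales-independent support of at most $e^s$ types improves this worst-case guarantee by more than an additive constant (Proposition 1).

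2. *Matching lower bounds.* Fix $0<\beta<\frac12$. Attaining error $\beta\log n$ is NP-hard. Under the exponential time hypothesis (ETH), it cannot be done in time $\exp(n^{1-2\beta-\varepsilon})$ for any $\varepsilon>0$. The same holds for approximating the support finding step within a factor $n^\beta$ (Theorem 3).

3. *Three levels suffice.* Our hard estimation instances have distinct feature vectors with entries in $\{-1,0,1\}$, and all but a vanishing fraction of these vectors are extreme points. Every product sells. The shares to be fitted are exactly those of a mixture in which one type has proportion $1-o(1)$ (Theorem 2). Thus two levels allow a perfect fit, while three levels give the same exponents as arbitrary features.

4. *Further consequences.* Under the squared loss, it is NP-hard to improve on the prediction of equal shares by any constant factor, even when zero loss is attainable (Corollary 1). Under ETH, polylogarithmically many features already rule out polynomial time (Corollary 2). With integer features and at most $m^\delta$ offer-sets of size at most $m$, where $0<\delta\le1$, the polynomial-time threshold is $\frac{1+\delta}{2}\log m$ to leading order, unless P = NP (Theorem 4).

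## 2. Relevant literature

Three lines of research bear on our results.

**Estimation of logit mixtures.** The convex geometry of mixture likelihoods goes back to Lindsay (1983). Fox et al. (2011) fix a grid of types and estimate only the proportions, whereas JSV generate the types adaptively. Zhao and Freund (2023) give CG iteration bounds for such likelihoods that are polynomial in the number of observations, assuming an exact linear optimization oracle. Li, Zhang and Bing (2026) prove global convergence of a particle method for binary responses and bounded tastes, once the number of particles exceeds a data-dependent threshold. These results do not bound the total computation in terms of the input size, which is our subject. Our estimator follows Fox et al. in fixing the support first, but the size of its support does not depend on the number of features.

**Hardness of fitting.** JSV relate the support finding step to the nonnegativity of signomials, which is intractable in general (see Chandrasekaran and Shah 2016). The closest earlier result for the estimation problem itself concerns exact solution. For the feature vectors $\mathbf e_i+\mathbf e_j$, the attainable market shares are the normalized completely positive matrices, and membership in that cone is NP-hard (Dickinson and Gijben 2014). That family cannot yield an error above $\log3$, because each of its products is chosen with probability at least $1/3$ by an explicit type.

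Strong inapproximability is known for agnostic learning of halfspaces (Guruswami and Raghavendra 2009, Feldman et al. 2009), which corresponds to many offer-sets of two products each. We know of no earlier approximation threshold for market share data.

**Approximation in subexponential time.** Splitting a solution into small groups and enumerating each group is a known technique for independent sets (Cygan et al. 2008, Bourgeois et al. 2011). Chalermsook, Laekhanukit and Nanongkai (2013) show that the resulting trade-off is nearly optimal, using short probabilistically checkable proofs (PCPs). We follow their overall strategy.

We also borrow the encoding of PCPs by linear inequalities (Arora et al. 1997), the idea of covering an instance by many solutions (Feige and Kilian 1998), and gap amplification by extractors (Zuckerman 2007). The ingredient specific to our problem is a way to impose such constraints through one logit denominator, using three feature levels, while keeping the shares exactly attainable.

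## 3. Problem setup and formulation

We use the model of JSV. Logarithms are natural unless a base is shown. There are offer-sets $S_1,\dots,S_T$, the largest of size $m\ge2$, and $M=\sum_t|S_t|$ (product, offer-set) pairs. Product $j\in S_t$ has features $\mathbf z_{jt}\in\mathbb Q^D$ and $N_{jt}$ sales, out of $N$ sales in total. A customer with taste vector $\boldsymbol\omega\in\mathbb R^D$ chooses it with probability

$$f_{jt}(\boldsymbol\omega)=\frac{\exp(\boldsymbol\omega^\top\mathbf z_{jt})}{\sum_{\ell\in S_t}\exp(\boldsymbol\omega^\top\mathbf z_{\ell t})}.$$

Let $\mathcal P=\{\boldsymbol f(\boldsymbol\omega):\boldsymbol\omega\in\mathbb R^D\}$. A *type* is an element of the closure $\overline{\mathcal P}$. It is *non-boundary* if it lies in $\mathcal P$. Two kinds of types will recur:

- The uniform type $\mathbf u=\boldsymbol f(\mathbf 0)$ gives equal shares within each offer-set.
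- The limit $\lim_{a\to\infty}\boldsymbol f(a\boldsymbol\theta)$ chooses uniformly among the offered products that maximize $\boldsymbol\theta^\top\mathbf z_{jt}$.

The estimation problem is to minimize

$$\mathsf{NLL}(\mathbf g)=-\frac1N\sum_{t}\sum_{j\in S_t}N_{jt}\log g_{jt}\qquad\text{over }\mathbf g\in\mathcal G=\operatorname{conv}(\overline{\mathcal P}).$$

The error of $\mathbf g$ is $\mathsf{gap}(\mathbf g)=\mathsf{NLL}(\mathbf g)-\min_{\mathcal G}\mathsf{NLL}$. The uniform type always has error at most $\log m$. At an iterate $\mathbf g$, the support finding step of the CG algorithm is

$$\max_{\boldsymbol f\in\overline{\mathcal P}}\ \langle\mathbf c,\boldsymbol f\rangle,\qquad c_{jt}=\frac{N_{jt}}{Ng_{jt}}\ge0.\tag{1}$$

**Market share data.** Here $T=1$ and $S_1=[n]$, and we drop the index $t$. The shares are $y_j=N_j/N$. The loss $\mathsf{NLL}(\mathbf g)$ differs by a constant from the relative entropy $D_{KL}(\boldsymbol y\|\mathbf g)$. The squared loss is $\mathsf{SQ}(\mathbf g)=\frac12\|\boldsymbol y-\mathbf g\|^2$. We write $g(A)=\sum_{j\in A}g_j$.

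For any positive vector $\boldsymbol\varphi$, Jensen's inequality gives

$$D_{KL}(\boldsymbol y\|\mathbf g)\ge\sum_jy_j\log\varphi_j-\log\langle\boldsymbol\varphi,\mathbf g\rangle.\tag{2}$$

Taking $\boldsymbol\varphi=\mathbf 1+\mathbf 1_A/g(A)$ yields

$$D_{KL}(\boldsymbol y\|\mathbf g)\ge y(A)\log\frac1{g(A)}-\log2.\tag{3}$$

**Computation.** Algorithms are deterministic, and the data are encoded in binary. An estimator outputs rational proportions and a list of types of any length. Each type is given by a rational taste vector, or by a rational pair $(\boldsymbol\omega_0,\boldsymbol\theta)$ that represents $\lim_{a\to\infty}\boldsymbol f(\boldsymbol\omega_0+a\boldsymbol\theta)$, as in JSV. Our lower bounds use only the fact that the predicted shares can be approximated efficiently from this output.

Running times below omit factors polynomial in the input length. ETH asserts that 3-SAT requires time exponential in the number of variables. By Impagliazzo, Paturi and Zane (2001), it implies that formulas of size $\nu$ cannot be decided in time $\exp(O(\nu^{1-\varepsilon}))$ for any $\varepsilon>0$.

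## 4. A sales-independent support for estimating the mixing distribution

The estimator rests on two observations. First, the uniform type already accounts, up to a factor $\rho$, for every choice probability below $\rho/|S_t|$, and any type has at most $M/\rho$ larger probabilities. Second, finding one type that gives at least prescribed probabilities to a few products is a convex problem. We can therefore cover the large probabilities in small groups.

---
**Algorithm 1** Estimation with group size $s$

1. Set $\mathcal A_s=\{\mathbf u\}$ and $\Phi=\{2^{-\ell}:\ell=0,1,\dots,\lceil\log_2m\rceil\}$.
2. For each nonempty set $G$ of at most $s$ (product, offer-set) pairs and each $\boldsymbol\phi\in\Phi^G$, find $\boldsymbol\omega$ at which the convex function
$$F_{G,\boldsymbol\phi}(\boldsymbol\omega)=\max_{i\in G}\ \log\frac{\phi_i}{f_i(\boldsymbol\omega)}$$
is within $1/4$ of its infimum. Add $\boldsymbol f(\boldsymbol\omega)$ to $\mathcal A_s$.
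3. Minimize $\mathsf{NLL}$ over $\operatorname{conv}(\mathcal A_s)$ to within $1/20$. Output the types and proportions.
---

**THEOREM 1 (Accuracy for arbitrary features).** *For every instance and every integer $1\le s\le M$, Algorithm 1 runs in time $M^{O(s)}$ and returns a mixture with*

$$\mathsf{gap}(\mathbf g)\le\tfrac12\log(M/s)+2.$$

*For every $\mathbf c\ge\mathbf 0$, some type in $\mathcal A_s$ is within a factor $7\sqrt{M/s}$ of the optimum of the support finding step (1).*

The proof is in Appendix A.1. For market shares, $s=1$ gives error $\frac12\log n+2$ in polynomial time. For $0<\beta<\frac12$ and large $n$, the choice $s=\lceil64n^{1-2\beta}\rceil$ gives error below $\beta\log n$ and approximates (1) within a factor $n^\beta$. Its running time is $\exp(O(n^{1-2\beta}\log n))$.

Among estimators that fix their support in advance, the bound is nearly optimal without any complexity assumption.

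**PROPOSITION 1 (Sales-independent supports).** *For all positive integers $s$ and $\rho$, there is an offer-set of $n=s(2\rho^2+\rho)$ products with integer features and the following property. For every set $\mathcal A$ of at most $e^s$ types, there are sales data on which every $\mathbf g\in\operatorname{conv}(\mathcal A)$ has $\mathsf{gap}(\mathbf g)\ge\frac12\log(n/s)-3$.*

The proof is in Appendix A.2. An adaptive method such as CG is not subject to this proposition. We show next that adaptivity nevertheless cannot improve the worst-case exponents.

## 5. Theoretical limits for market share data

We first construct the hard instances and then derive their consequences.

### 5.1. Hard instances with three-level features

**THEOREM 2 (Hard instances).** *Fix $0<\beta<\frac12$ and $\varepsilon>0$. A polynomial-time algorithm maps each 3-SAT formula of sufficiently large size $\nu$ to market share data on $n$ products, with $\nu\le n\le\nu^{1/(1-2\beta)+\varepsilon}$, and a set $A\subseteq[n]$, such that the following hold.*

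*(a) The feature vectors are distinct elements of $\{-1,0,1\}^D$ with $D\le n$, and all but at most $n^{1-\beta}$ of them are extreme points of their convex hull. Every product has a sale, and $N\le2n^2$. Moreover,*

$$y(A)\ge1-\frac1{\log^2n},\qquad|A|\,\|\boldsymbol y\|^2\le1+\frac1{\log^2n}.$$

*(b) If the formula is satisfiable, then $\boldsymbol y$ equals a mixture of $(\log n)^{O(1)}$ types, one of which has proportion at least $1-1/\log^2n$. Some mixture $\mathbf g$ of two non-boundary types has $D_{KL}(\boldsymbol y\|\mathbf g)\le2/\log n$.*

*(c) If the formula is unsatisfiable, then every $\mathbf g\in\mathcal G$ has $g(A)\le n^{-\beta}$ and $D_{KL}(\boldsymbol y\|\mathbf g)\ge\beta\log n-1$.*

The proof is in Appendix A.3. We outline it here.

The formula is first turned into a collection of $r$ *items* and a rule that says which sets of items are admissible. If the formula is satisfiable, a few admissible sets partition the items, and one of them contains almost all items. Otherwise every admissible set contains less than a $1/\rho$ fraction of the items.

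Items then become products. We add *guard* products, which take the market from any type that considers an inadmissible set. Guards are effective only when certain tastes are strong. About $r\rho$ *filler* products take the market when those tastes are weak. Since $\rho\le r$, the attainable ratio $\rho$ approaches the square root of the number of products.

The main obstacle is that a type might give a large share to a single item, as it can whenever the item is an extreme point. We must limit each item's share to about $1/r$ while still allowing any subset of the items to be switched off. Let $H$ be a symmetric $r\times r$ Hadamard matrix, and let $\mathbf x,\mathbf a\in\mathbb R^r$ be blocks of the taste vector. Give item $j$ the utility $x_j$, and add products with utilities $\pm(H\mathbf x+\mathbf a)_i$ and $x_j-(H\mathbf a)_j$. All coefficients lie in $\{-1,0,1\}$, and $H^2=rI$ gives

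$$(r+1)\,x_j=\sum_{i=1}^rH_{ji}(H\mathbf x+\mathbf a)_i+\big(x_j-(H\mathbf a)_j\big).\tag{4}$$

Each item is therefore the centroid of $r+1$ other products, which limits its share. On the other hand, setting $\mathbf a=-H\mathbf x$ makes the added utilities equal to $0$ and $(r+1)x_j$. The items can then be switched off independently.

### 5.2. The running time needed for a given accuracy

**THEOREM 3 (Optimal exponents).** *Fix $0<\beta<\frac12$. Consider a single offer-set of $n$ products with distinct feature vectors in $\{-1,0,1\}^D$, where $D\le n$, and the following tasks:*

*(i) Given shares $\boldsymbol y\in\mathcal G$, output a mixture with $\mathsf{gap}(\mathbf g)\le\beta\log n$.*

*(ii) Distinguish $\boldsymbol y\in\mathcal G$ from $\min_{\mathbf g\in\mathcal G}D_{KL}(\boldsymbol y\|\mathbf g)\ge\beta\log n$.*

*(iii) Output a type within a factor $n^\beta$ of the optimum of the support finding step (1).*

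*Unless P = NP, none of these tasks can be performed in polynomial time. Under ETH, none can be performed in time $\exp(n^{1-2\beta-\varepsilon})$, for any $\varepsilon>0$. All three can be performed in time $\exp(O(n^{1-2\beta}\log n))$.*

The proof is in Appendix A.4. The lower bound for (i) holds even if the algorithm only has to succeed on data with the properties in Theorem 2(a) and (b). Fitting one logit type is a convex problem. Competing with a mixture of two types is thus already as hard, in these exponents, as the full problem, however many types the estimator may use.

Theorem 3 does not conflict with the convergence theorem of JSV, which counts calls to a solver for the support finding step. It shows that no polynomial-time replacement for that solver preserves such a guarantee in general.

### 5.3. Analysis of two variants

The framework of JSV also accommodates the squared loss. Measured by relative improvement over equal shares, this loss admits no nontrivial guarantee.

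**COROLLARY 1 (Squared loss).** *Fix $0<\varepsilon<1$. Given three-level features and shares $\boldsymbol y\in\mathcal G$, it is NP-hard to output a mixture with $\mathsf{SQ}(\mathbf g)\le(1-\varepsilon)\mathsf{SQ}(\mathbf u)$. Under ETH, this cannot be done in time $\exp(n^{1-\varepsilon})$.*

The polynomial-time threshold also does not depend on having many features. For comparison, $n$ distinct three-level vectors require $D\ge\log_3n$.

**COROLLARY 2 (Few features).** *Fix $0<\beta<\frac12$ and $\varepsilon>0$. Task (ii) of Theorem 3 remains NP-hard when $D\le n^\varepsilon$. Under ETH, it has no polynomial-time algorithm when $D\le(\log n)^C$, for a constant $C$ that depends on $\beta$.*

Both corollaries are proved in Appendix A.5.

## 6. Extension: several offer-sets

With $T$ offer-sets of size at most $m$, the uniform type and Theorem 1 give error

$$\min\left\{\log m,\ \tfrac12\log(mT)+2\right\}$$

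in polynomial time. This bound has the right leading constant throughout the range $T=m^\delta$. In this section, features are integers and need not be distinct or limited to three levels.

**THEOREM 4 (Several offer-sets).** *Fix $0<\delta\le1$ and $0<\beta<(1+\delta)/2$. For instances with integer features and $T\le m^\delta$, it is NP-hard to output a mixture with $\mathsf{gap}(\mathbf g)\le\beta\log m$.*

The proof is in Appendix A.6. Once the number of offer-sets reaches their size, no polynomial-time estimator improves the leading constant in the guarantee of the uniform type, unless P = NP.

## 7. Conclusions

We have determined, under standard complexity assumptions, how accurately a mixture of logit models can be fitted to market shares in a given time. The exact fit that JSV obtain for binary features does not extend even approximately to three levels. In the worst case, adaptive support generation has the same exponents as a support chosen before any sale is observed.

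Our lower bounds use specially designed features whose number grows with $n$. They do not address a fixed number of features, and they do not contradict the good performance of CG on real data. They do show that correct specification, a dominant customer type, bounded features and a preponderance of extreme points are not enough, even together, to explain that performance. Identifying conditions that do explain it remains open.

## References

Arora S, Babai L, Stern J, Sweedyk Z (1997) The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54(2):317–331.

Bourgeois N, Escoffier B, Paschos VT (2011) Approximation of max independent set, min vertex cover and related problems by moderately exponential algorithms. *Discrete Appl. Math.* 159(17):1954–1970.

Chalermsook P, Laekhanukit B, Nanongkai D (2013) Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. *Proc. FOCS*; arXiv:1308.2617.

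Chandrasekaran V, Shah P (2016) Relative entropy relaxations for signomial optimization. *SIAM J. Optim.* 26(2):1147–1173.

Cygan M, Kowalik Ł, Pilipczuk M, Wykurz M (2008) Exponential-time approximation of hard problems. arXiv:0810.4934.

Dickinson PJC, Gijben L (2014) On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.* 57(2):403–415.

Feige U, Kilian J (1998) Zero knowledge and the chromatic number. *J. Comput. System Sci.* 57(2):187–199.

Feldman V, Gopalan P, Khot S, Ponnuswami AK (2009) On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.* 39(2):606–645.

Fox JT, Kim K, Ryan SP, Bajari P (2011) A simple estimator for the distribution of random coefficients. *Quant. Econom.* 2(3):381–418.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

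Guruswami V, Raghavendra P (2009) Hardness of learning halfspaces with noise. *SIAM J. Comput.* 39(2):742–765.

Guruswami V, Umans C, Vadhan S (2009) Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56(4), Article 20.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63(4):512–530.

Jagabathula S, Subramanian L, Venkataraman A (2020) A conditional gradient approach for nonparametric estimation of mixing distributions. *Management Sci.* 66(8):3635–3656.

Li M, Zhang P, Bing X (2026) Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Lindsay BG (1983) The geometry of mixture likelihoods: A general theory. *Ann. Statist.* 11(1):86–94.

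Moshkovitz D, Raz R (2010) Sub-constant error probabilistically checkable proof of almost-linear size. *Comput. Complexity* 19(3):367–422.

Zhao R, Freund RM (2023) Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Programming* 199:123–163.

Zuckerman D (2007) Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3:103–128.

## Appendix A: Proofs

We repeatedly use the following consequence of the convexity of the exponential function.

**Centroid bound.** If the utility of a product is the average of the utilities of $p$ other offered products, its choice probability is at most $1/p$.

### A.1. Proof of Theorem 1

Put $\rho=\sqrt{M/s}\ge1$.

**Claim 1.** *For every $\mathbf g\in\mathcal G$, some $\mathbf h\in\operatorname{conv}(\mathcal A_s)$ satisfies $\mathbf g\le7\rho\,\mathbf h$ coordinatewise.*

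By taking convex combinations, it suffices to treat a single type $\boldsymbol f$. Call a pair $i$ heavy if $f_i>\rho u_i$. Offer-set $S_t$ has fewer than $|S_t|/\rho$ heavy pairs, so there are at most $M/\rho=s\rho$ in total. Partition them into at most $\lceil\rho\rceil\le2\rho$ groups of size at most $s$.

A heavy pair has $f_i>1/m$, so some $\phi_i\in\Phi$ satisfies $\phi_i\le f_i<2\phi_i$. Since $\boldsymbol f$ is a limit of elements of $\mathcal P$, each group $G$ has $\inf F_{G,\boldsymbol\phi}\le0$. The type $\mathbf h^G$ found in Step 2 therefore satisfies $h^G_i\ge e^{-1/4}\phi_i\ge f_i/3$ for $i\in G$. Hence

$$\boldsymbol f\le\rho\,\mathbf u+3\sum_G\mathbf h^G.$$

The coefficients on the right sum to at most $7\rho$, which proves the claim.

Claim 1 gives the statement about (1) directly. Applied to an optimal mixture, it bounds the error of Algorithm 1 by $\log(7\rho)+1/20\le\log\rho+2$.

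**Claim 2.** *Each problem in Step 2 can be solved in polynomial time.*

The only issue is to bound the search region. The function $F=F_{G,\boldsymbol\phi}$ is bounded below, and $F(\mathbf 0)\le\log m$. Choose $\boldsymbol\omega^*$ with $F(\boldsymbol\omega^*)\le\min\{\inf F+1/16,\ \log m\}$. For $i=(j,t)\in G$ and $\ell\in S_t$, let $b_{i\ell}$ be the smallest multiple of $1/32$ that is at least

$$\max\{(\mathbf z_{\ell t}-\mathbf z_{jt})^\top\boldsymbol\omega^*,\ -\log(32m)\}.$$

Since $1/f_i(\boldsymbol\omega^*)\le m/\phi_i\le2m^2$, we have $|b_{i\ell}|=O(\log m)$.

The linear system $(\mathbf z_{\ell t}-\mathbf z_{jt})^\top\boldsymbol\omega\le b_{i\ell}$ is feasible and has polynomial encoding length. It therefore has a solution of polynomial encoding length. Any solution satisfies

$$\frac1{f_i(\boldsymbol\omega)}\le e^{1/32}\left(\frac1{f_i(\boldsymbol\omega^*)}+\frac1{32}\right)\le\frac{e^{1/16}}{f_i(\boldsymbol\omega^*)}\qquad(i\in G).$$

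So a known ball, whose radius has polynomially many bits, contains a point within $1/8$ of $\inf F$. The ellipsoid method minimizes the convex Lipschitz function $F$ on this ball to within $1/8$ in polynomial time (Grötschel et al. 1988). This proves the claim.

Finally, $|\mathcal A_s|\le(1+M|\Phi|)^s=M^{O(s)}$. In Step 3, restrict attention to mixtures $0.01\,\mathbf u+0.99\,\mathbf h$ with $\mathbf h\in\operatorname{conv}(\mathcal A_s)$. This raises the minimum by at most $-\log0.99<1/40$. The objective is now convex in the proportions, with partial derivatives bounded by $100m$ in absolute value. It can be minimized to within $1/40$ in time polynomial in $|\mathcal A_s|$ and the input length. □

### A.2. Proof of Proposition 1

Let $p=s\rho$ and $r=s\rho^2$. Offer $r$ items with features $\mathbf e_j\in\mathbb R^r$, another $r$ products with features $(p+1)\mathbf e_j$, and $p$ products with features $\mathbf 0$. By the centroid bound, every type gives each item probability at most $1/p$.

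Let $J$ be a uniformly random set of $p$ items, and fix a type $\boldsymbol f$. The variable $X=pf(J)$ is a sum of $p$ samples, drawn without replacement, from numbers in $[0,1]$. Its mean is at most $p^2/r=s$. By Hoeffding (1963, Theorem 4), its exponential moment is at most that of the same sum drawn with replacement. Thus $\mathbb Ee^X\le e^{(e-1)s}$, and $\Pr(X\ge3s)<e^{-s}$.

By a union bound, some $J$ has $f(J)<3/\rho$ for all $\boldsymbol f\in\mathcal A$. Record one sale of each item in $J$ and no other sales. Jensen's inequality gives $\mathsf{NLL}(\mathbf g)\ge\log(p\rho/3)$ on $\operatorname{conv}(\mathcal A)$.

On the other hand, the limiting type in direction $-\mathbf 1_{[r]\setminus J}$ gives each item of $J$ probability $1/(3p)$. The error is therefore at least $\log(\rho/9)$. Since $n\le3s\rho^2$ and $\log(9\sqrt3)<3$, the result follows. □

### A.3. Proof of Theorem 2

The proof has three steps. We construct a combinatorial gap problem, encode it in one offer-set, and then specify the sales. Asymptotic notation refers to $\nu\to\infty$ with all exponents fixed, and $\nu$ is assumed large.

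#### A.3.1. Step 1: a combinatorial gap problem

We use two published results.

**FACT 1 (Moshkovitz and Raz 2010).** *There are constants $0<\alpha<1$ and $q$, and a polynomial-time verifier for satisfiability, with the following properties. On a formula of size $\nu$, it uses $\log_2\nu+O(\log^{1-\alpha}\nu)$ random bits to select $q$ positions of a proof whose symbols have $O(\log^{1-\alpha}\nu)$ bits. If the formula is satisfiable, some proof is always accepted. Otherwise every proof is accepted with probability at most $2^{-\Omega(\log^\alpha\nu)}$.*

**FACT 2 (Guruswami, Umans and Vadhan 2009, Theorem 1.5).** *Fix $\gamma>1$ and $\varepsilon_0>0$. For all positive integers $k_0\le n_0$, there is a polynomial-time computable map $E:\{0,1\}^{n_0}\times[d]\to\{0,1\}^{w_0}$, with $d=n_0^{O(1)}$ and $w_0\ge k_0/\gamma$, that has the following property. If the first argument is uniform on a set of size at least $2^{k_0}$ and the second is independent and uniform, then the output is within $\varepsilon_0$ of uniform in total variation.*

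An *exclusion system* consists of:

- a set $\mathcal L$ of labels;
- items $j\in[r]$, each with a set $R_j\subseteq\mathcal L$ of labels that it excludes;
- constraints $c\in\mathcal C$, each with a list $O_c$ of options, where an option is a subset of $\mathcal L$.

Write $R(J)=\bigcup_{j\in J}R_j$. A set $J\subseteq[r]$ is *admissible* if every constraint has an option disjoint from $R(J)$. Subsets of admissible sets are admissible.

**LEMMA 1.** *Fix rationals $\gamma>1$ and $\eta>0$. From a formula of size $\nu$, one can compute in polynomial time powers of two*

$$K=\nu^{\gamma+o(1)},\qquad\rho=\nu^{\eta+o(1)},\qquad\log^3\nu\le B\le(\log\nu)^{O(1)},$$

*and an exclusion system with $r=K\rho$ items, such that:*

1. *$|\mathcal C|$ and $|\mathcal L|$ are at most $\nu^{1+o(1)}$. Every list $O_c$, every option and every set $R_j$ has size at most $\nu^{o(1)}$.*
2. *If the formula is satisfiable, $[r]$ can be partitioned into admissible sets $J_1,\dots,J_B$, some possibly empty, with $|J_1|\ge(1-1/\log^3\nu)r$.*
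3. *Otherwise every admissible set has fewer than $K$ items.*

*Proof.* Take the verifier of Fact 1. Let $\mathcal C$ be its set of random strings and $\Sigma$ its alphabet. By repeating a query, we may assume that $q$ is a power of two. By adding unused random bits, and symbols that cause rejection, we may assume that $|\mathcal C|$ and $|\Sigma|$ are powers of two with

$$\nu\le|\mathcal C|\le\nu^{1+o(1)},\qquad2^{\sqrt{\log\nu}}\le|\Sigma|\le\nu^{o(1)}.$$

Identify $\Sigma$ with a finite field. Let $i(c,p)$ be the $p$th position read on random string $c$, and discard positions that are never read.

*Tests and items.* A test is a tuple $(c,p,a,b)\in\mathcal C\times[q]\times\Sigma^2$. There are $2^w=\nu^{1+o(1)}$ tests. Put $K=2^{\lceil\gamma w\rceil}$, let $\rho$ be the least power of two that is at least $\nu^\eta$, and put $r=K\rho$.

Apply Fact 2 with $n_0=\log_2r$, $k_0=\log_2K$ and $\varepsilon_0=1/(4q)$, and truncate the output to $w$ bits. This assigns to each item $j$ the tests $E(j,1),\dots,E(j,d)$, where $d=(\log\nu)^{O(1)}$. Any set of at least $K$ items is assigned all but at most a $1/(4q)$ fraction of the tests.

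Let $B$ be the least power of two that is at least $d\log^3\nu$. Then $B\le|\Sigma|$. Let $h_{ab}(\sigma)\in[B]$ be given by the first $\log_2B$ bits of $a\sigma+b$. For uniform $(a,b)$, these values are uniform and pairwise independent across $\sigma\in\Sigma$.

*Labels and options.* A label is a triple $(i,\sigma,\tau)$ consisting of a position, a symbol and a color $\tau\in[B]$. For each accepted assignment $\pi$ to the positions read by $c$, and each color $\tau$, constraint $c$ has the option

$$\{(i,\pi_i,\tau):i\text{ is read by }c\}.$$

The test $(c,p,a,b)$ excludes the labels $(i(c,p),\sigma,h_{ab}(\sigma))$ for $\sigma\in\Sigma$. The set $R_j$ consists of the labels excluded by the tests of item $j$. Property 1 follows from $|\mathcal L|\le q|\mathcal C||\Sigma|B$, $|O_c|\le|\Sigma|^qB$ and $|R_j|\le d|\Sigma|$.

*Satisfiable case.* Let $\pi$ be a proof that is always accepted. For each color $\tau$, let $I_\tau$ be the set of items that exclude none of the labels $(i,\pi_i,\tau)$. Each $I_\tau$ is admissible.

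A test excludes such a label for exactly one color, so each item lies in at least $B-d>0$ of the sets $I_\tau$. These sets therefore cover $[r]$, and one of them has at least $(1-d/B)r$ items. List that set first, and assign each item to the first set that contains it. This proves property 2.

*Unsatisfiable case.* Suppose that $J$ is admissible and $|J|\ge K$. For each position $i$, let

$$\Sigma_i=\{\sigma\in\Sigma:(i,\sigma,\tau)\notin R(J)\text{ for some }\tau\}.$$

Call $i$ large if $|\Sigma_i|\ge2B$. For a large position, fix a color $\tau_\sigma$ with $(i,\sigma,\tau_\sigma)\notin R(J)$ for each $\sigma\in\Sigma_i$. Under uniform $(a,b)$, the number of $\sigma\in\Sigma_i$ with $h_{ab}(\sigma)=\tau_\sigma$ has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, it is positive with probability at least $1/2$. When it is positive, a test at position $i$ with parameters $(a,b)$ excludes a label outside $R(J)$, so it is assigned to no item of $J$.

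It follows that at most a $1/(2q)$ fraction of the pairs $(c,p)$ have $i(c,p)$ large. Hence at least half of the constraints read no large position.

Now choose each $\pi_i$ independently and uniformly from $\Sigma_i$. By admissibility, every constraint has an accepted assignment whose symbols lie in these sets. The verifier therefore accepts with probability at least $\frac12(2B)^{-q}=(\log\nu)^{-O(1)}$. This contradicts Fact 1. □

#### A.3.2. Step 2: encoding the system in one offer-set

Take the system from Lemma 1 and put

$$Q=r\rho,\qquad L=\log Q,\qquad\bar O=\max\{1,\max_c|O_c|\},\qquad P=(2\bar O+1)\log_2Q.$$

Let $H$ be the Sylvester–Hadamard matrix of order $r$. It is symmetric, has entries $\pm1$, and satisfies $H^2=rI$.

The taste vector has blocks $\mathbf x,\mathbf a\in\mathbb R^r$, $\mathbf b\in\mathbb R^P$ and $\boldsymbol\zeta\in\mathbb R^{\log_2Q}$. It also has a coordinate $v_{co}$ for each $c\in\mathcal C$ and $o\in O_c$, and a coordinate $w_\lambda$ for each label. We specify the *base products* by their utilities. The coefficients of these linear forms are their features.

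| Product | Index | Utility |
|---|---|---|
| Item | $j\in[r]$ | $x_j$ |
| Cap | $j\in[r]$ | $x_j-(H\mathbf a)_j$ |
| Anchor | $j\in[r]$ and a sign | $\pm(H\mathbf x+\mathbf a)_j$ |
| Filler | $\ell\in[P]$, $\mathbf e\in\{\pm1\}^{\log_2Q}$ | $-b_\ell+\boldsymbol\zeta^\top\mathbf e$ |
| Constraint guard | $c\in\mathcal C$ | $\sum_\ell b_\ell-\sum_{o\in O_c}v_{co}$ |
| Option guard | $c\in\mathcal C$, $o\in O_c$, $\lambda\in o$ | $v_{co}-w_\lambda$ |
| Item guard | $j\in[r]$, $\lambda\in R_j$ | $x_j+w_\lambda$ |

All features lie in $\{-1,0,1\}$. The only forms that can coincide are guards of constraints with no options, and we keep one copy of that form.

**LEMMA 2.** *If $J$ is admissible, there is a direction $\boldsymbol\theta$ in which the anchors, and the items and caps indexed by $J$, have utility zero, while all other base products have negative utility.*

*Proof.* Choose $o_c\in O_c$ disjoint from $R(J)$ for each $c$, and put $U=P+2\bar O$. Set $\mathbf b=\mathbf 1$, $\boldsymbol\zeta=\mathbf 0$ and $\mathbf a=-H\mathbf x$, with

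$$x_j=\begin{cases}0&j\in J\\-U-2&j\notin J,\end{cases}\qquad v_{co}=\begin{cases}U&o=o_c\\-2&o\ne o_c,\end{cases}\qquad w_\lambda=\begin{cases}-1&\lambda\in R(J)\\U+1&\lambda\notin R(J).\end{cases}$$

Anchors have utility $0$, cap $j$ has utility $(r+1)x_j$, and fillers have utility $-1$. It remains to check the guards.

- A constraint guard has utility $P-U+2(|O_c|-1)\le-2$.
- A guard of the option $o_c$ has utility $U-(U+1)=-1$, because $o_c$ avoids $R(J)$. Any other option guard has utility at most $-2+1=-1$.
- An item guard has utility $-1$ if $j\in J$, and at most $-1$ otherwise. □

**LEMMA 3.** *If every admissible set has fewer than $K$ items, then every taste vector gives the items a total share of at most $10/\rho$ among the base products.*

*Proof.* Let $\Lambda$ be the logarithm of the logit denominator. Every utility is at most $\Lambda$, and item $j$ has share $e^{x_j-\Lambda}$. By identity (4) and the centroid bound, each item has share at most $1/r$.

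*Case 1: $\Lambda\ge L-1$.* Put $\boldsymbol\psi=H\mathbf x+\mathbf a$. The anchors give $|\psi_i|\le\Lambda$ for all $i$, so

$$\|H\boldsymbol\psi\|^2=r\|\boldsymbol\psi\|^2\le r^2\Lambda^2.$$

Hence at most $4L^2$ indices have $(H\boldsymbol\psi)_j>r\Lambda/(2L)$. For any other index, identity (4) and $r\ge2L$ give

$$x_j\le\frac{(H\boldsymbol\psi)_j+\Lambda}{r+1}\le\frac\Lambda L.$$

Such an item has share at most

$$e^{-\Lambda(1-1/L)}\le e^{-(L-1)^2/L}\le e^2/Q.\tag{5}$$

Since $4L^2\le K$, the total share is at most $4L^2/r+e^2r/Q\le(1+e^2)/\rho$.

*Case 2: $\Lambda<L-1$.* Summing over the fillers with index $\ell$ gives

$$e^\Lambda\ge e^{-b_\ell}\prod_i2\cosh\zeta_i\ge Qe^{-b_\ell}.$$

Thus $b_\ell>1$ for every $\ell$. The guard of constraint $c$ then gives

$$\sum_{o\in O_c}v_{co}\ge\sum_\ell b_\ell-\Lambda>P-L\ge2\bar OL.$$

So some option $o_c$ has $v_{co_c}>2L$. The guards of this option give $w_\lambda>L$ for every $\lambda\in o_c$.

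If $R_j$ contains one of these labels, the corresponding item guard gives $x_j-\Lambda\le-w_\lambda<-L$. Item $j$ then has share less than $1/Q$. The remaining items form an admissible set, so there are fewer than $K$ of them. The total share is at most $K/r+r/Q=2/\rho$. □

#### A.3.3. Step 3: the products and their sales

Choose rationals $\gamma>1$ and $\eta>0$ with

$$\eta>\beta(\gamma+2\eta),\qquad\gamma+2\eta<\frac1{1-2\beta}+\varepsilon.\tag{6}$$

For example, take $\gamma$ close to $1$ and $\eta$ slightly above $\beta\gamma/(1-2\beta)$.

We now make the items outnumber the caps and anchors, while keeping all feature vectors distinct. Let $k$ be the least integer with $\kappa:=(3/2)^k\ge4B^3$, so that $3^k=(\log\nu)^{O(1)}$. Append $k$ features, with taste block $\boldsymbol\xi$.

- Replace each item by $3^k$ copies, whose new features run through $\{-1,0,1\}^k$.
- Replace each other base product by $2^k$ copies, whose new features run through $\{\pm1\}^k$.

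These copies are the $n$ products. Let $A$ be the set of copies of items, so that $|A|=3^kr$.

Define $\mu_j=1$ on copies of items and caps, $\mu_j=B$ on copies of anchors, and $\mu_j=0$ elsewhere. Record $N_j=1+n\mu_j$ sales of product $j$. With $V=1+\sum_j\mu_j$, we have $N=nV$ and

$$\boldsymbol y=\frac{\mathbf u+\boldsymbol\mu}V,\qquad|A|\le V=1+|A|+2^kr(1+2B)\le|A|\left(1+\frac1{B^2}\right).\tag{7}$$

The whole construction takes polynomial time.

*Proof of (a).* There are $2^kPQ=Q\nu^{o(1)}$ copies of fillers. The number of other products and the number of features are both at most $r\nu^{o(1)}$. Thus $n=\nu^{\gamma+2\eta+o(1)}$, which lies in the required range, and $D\le n$. By (6), any quantity of the form $\nu^{o(1)}/\rho$ is eventually at most $n^{-\beta}$. In particular, at most $n^{1-\beta}$ products are not copies of fillers.

Consider the copy of filler $(\ell,\mathbf e)$ with appended features $\mathbf e'$. It is the unique utility maximizer when $b_\ell=-1$, $\boldsymbol\zeta=\mathbf e$, $\boldsymbol\xi=\mathbf e'$ and all other tastes are zero. It is therefore an extreme point.

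By (7), $N\le2n^2$ and $y(A)\ge1-1/B^2$. The shares on $A$ are equal, and hence at most $1/|A|$. All other shares are at most $2B/|A|$. Consequently

$$|A|\,\|\boldsymbol y\|^2\le1+2B\,(1-y(A))\le1+2/B.$$

Since $B\ge\log^3\nu$ and $\log n=O(\log\nu)$, part (a) follows.

*Proof of (b).* Let $J_1,\dots,J_B$ be the partition from Lemma 1. Let $C_\tau$ consist of all copies of the anchors and of the items and caps indexed by $J_\tau$. By Lemma 2, with $\boldsymbol\xi=\mathbf 0$, the uniform distribution $\boldsymbol f^\tau$ on $C_\tau$ is a type.

Each copy of an item or cap lies in exactly one set $C_\tau$, and each copy of an anchor lies in all $B$ of them. Hence $\boldsymbol\mu=\sum_\tau\mathbf 1_{C_\tau}$, and

$$\boldsymbol y=\frac1V\,\mathbf u+\sum_{\tau=1}^B\frac{|C_\tau|}V\,\boldsymbol f^\tau.$$

This is a mixture of $B+1$ types. The proportion of $\boldsymbol f^1$ is

$$\alpha_1\ge\frac{3^k|J_1|}V\ge\left(1-\frac1{\log^3\nu}\right)\left(1-\frac1{B^2}\right)\ge1-\frac1{\log^2n}.$$

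Write $\boldsymbol y=\alpha_1\boldsymbol f^1+(1-\alpha_1)\boldsymbol y'$. Joint convexity of relative entropy gives

$$D_{KL}\big(\boldsymbol y\,\|\,\alpha_1\boldsymbol f^1+(1-\alpha_1)\mathbf u\big)\le(1-\alpha_1)D_{KL}(\boldsymbol y'\|\mathbf u)\le\frac1{\log n}.$$

Since $\alpha_1<1$, the left side is continuous in $\boldsymbol f^1$. Replacing $\boldsymbol f^1$ by a sufficiently close element of $\mathcal P$ completes part (b).

*Proof of (c).* Fix a taste vector. Let $X$ be the sum of the exponentiated utilities of the base items, and $Y$ the corresponding sum over the other base products. Then

$$f(A)=\frac{\chi X}{\chi X+Y},\qquad\text{where}\quad\chi=\prod_{i=1}^k\frac{1+2\cosh\xi_i}{2\cosh\xi_i}\in[1,\kappa].$$

By Lemma 3, $f(A)\le\kappa X/(X+Y)\le10\kappa/\rho\le n^{-\beta}$. This bound passes to limits and to mixtures. Finally, (3) gives

$$D_{KL}(\boldsymbol y\|\mathbf g)\ge\left(1-\frac1{\log^2n}\right)\beta\log n-\log2\ge\beta\log n-1.\qquad\square$$

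### A.4. Proof of Theorem 3

The upper bounds follow from Theorem 1 with $s=\lceil64n^{1-2\beta}\rceil$. For task (ii), note that the resulting error is at most $\beta\log n-(\log8-2)$. It therefore suffices to evaluate the relative entropy of the output to a small constant accuracy.

For the lower bounds, we may assume $\varepsilon<1-2\beta$. Choose $\beta'\in(\beta,\frac12)$ and $\varepsilon'>0$ with

$$(1-2\beta-\varepsilon)\left(\frac1{1-2\beta'}+\varepsilon'\right)<1.\tag{8}$$

Apply Theorem 2 with $\beta'$ and $\varepsilon'$. We show that an algorithm for any of the three tasks decides satisfiability. If it exceeds its time bound or returns an invalid output, we declare the formula unsatisfiable.

*Task (i).* If the formula is satisfiable, the output has $D_{KL}(\boldsymbol y\|\mathbf g)\le\beta\log n$. Inequality (3) and Theorem 2(a) then give $g(A)\ge n^{-\beta}/3$. Otherwise every mixture has $g(A)\le n^{-\beta'}$. Evaluating $g(A)$ to within $1/n$ separates the two cases.

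*Task (ii).* This is immediate, because $\beta'\log n-1\ge\beta\log n$ for large $n$.

*Task (iii).* Keep the features, but record one sale of each product in $A$ and no other sales. At the iterate $\mathbf u$, step (1) maximizes a positive multiple of $f(A)$. If the formula is satisfiable, Theorem 2(a) and (b) show that some type has $f(A)\ge1/2$, so the output has $f(A)\ge n^{-\beta}/2$. Otherwise $f(A)\le n^{-\beta'}$.

A polynomial-time algorithm for any task would thus give P = NP. By (8), an algorithm with running time $\exp(n^{1-2\beta-\varepsilon})$ would contradict ETH. □

### A.5. Proofs of Corollaries 1 and 2

*Corollary 1.* Apply Theorem 2 with parameters so small that $n^{1-\varepsilon}\le\nu^{1-\varepsilon/2}$. Part (a) gives

$$2|A|\,\mathsf{SQ}(\mathbf u)=|A|\,(\|\boldsymbol y\|^2-1/n)\le1+o(1).$$

If the formula is satisfiable, the output therefore has $2|A|\,\mathsf{SQ}(\mathbf g)\le1-\varepsilon+o(1)$. Otherwise, the Cauchy–Schwarz inequality shows that every mixture has

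$$2|A|\,\mathsf{SQ}(\mathbf g)\ge(y(A)-g(A))^2=1-o(1).$$

Evaluating the loss decides satisfiability, and both assertions follow. □

*Corollary 2.* Apply Theorem 2 with some $\beta'\in(\beta,\frac12)$. For an integer $p$, form a new market whose $n'=n^p$ products are the $p$-tuples of the old products. Concatenate the feature vectors and multiply the sales counts. The new market has $pD$ three-level features, distinct feature vectors, and shares $\boldsymbol y^{\otimes p}$. Its types are exactly the product distributions $\boldsymbol f^1\otimes\cdots\otimes\boldsymbol f^p$ of old types.

If the formula is satisfiable, $\boldsymbol y^{\otimes p}$ is a mixture of such types. Otherwise, $\boldsymbol\varphi=\mathbf 1+n^{\beta'}\mathbf 1_A$ has inner product at most $2$ with every old type. So $\boldsymbol\varphi^{\otimes p}$ has inner product at most $2^p$ with every new mixture $\mathbf g$. By (2),

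$$D_{KL}(\boldsymbol y^{\otimes p}\|\mathbf g)\ge p\,\big(y(A)\beta'\log n-\log2\big)\ge\beta\log n'.$$

For a constant $p\ge2/\varepsilon$, the reduction takes polynomial time and $pD\le(n')^\varepsilon$. For $p=\lceil\sqrt\nu\rceil$, we have $pD=\nu^{O(1)}\le(\log n')^C$, while any polynomial in $n'$ is $\exp(O(\sqrt\nu\log\nu))$. These two choices give the two assertions. □

### A.6. Proof of Theorem 4

Choose a rational $\beta'$ with $\max\{\beta,\frac12\}<\beta'<(1+\delta)/2$. Take positive integers $\eta>\eta'$ with $\eta/(\eta+\eta')=\beta'$, large enough that

$$\frac{2+\eta-\eta'}{\eta+\eta'}<\delta.$$

Apply Lemma 1 with this $\eta$ and with $\gamma=2$. Let $p$ be the least power of two that is at least $\nu^{\eta'}$, and divide the items into $T=r/p$ groups of size $p$. Put $Q=p\rho$, and define $L$ and $P$ from this value of $Q$ as in Appendix A.3.2.

Offer-set $t$ contains:

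- the items $j$ of group $t$, with utilities $x_j$, and their item guards;
- a cap with utility $(p+1)x_j$ for each of these items;
- $p$ anchors with utility $0$;
- all fillers, constraint guards and option guards.

Record one sale of each item and no other sales. Then $m=\nu^{\eta+\eta'+o(1)}$ and $T=\nu^{2+\eta-\eta'+o(1)}\le m^\delta$. Let $\bar g$ be the average probability that a mixture $\mathbf g$ gives to the $r$ items, each in its own offer-set.

*Satisfiable case.* Use the direction from Lemma 2 for $J_1$, omitting the block $\mathbf a$. Its limiting type gives each item of $J_1$ probability at least $1/(3p)$. Mixing this type equally with $\mathbf u$ shows that

$$\min_{\mathcal G}\mathsf{NLL}\le\log(6p)+\frac{\log(2m)}{\log^3\nu}\le\log(7p).$$

By Jensen's inequality, any mixture with error at most $\beta\log m$ has $\bar g\ge m^{-\beta}/(7p)$.

*Unsatisfiable case.* Fix a taste vector, and let $\Lambda_t\ge0$ be the logarithm of the denominator in offer-set $t$. By the centroid bound, each item has probability at most $1/p$. Its cap also gives $x_j\le\Lambda_t/(p+1)\le\Lambda_t/L$.

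If $\Lambda_t\ge L-1$ for every $t$, then (5) bounds the probability of every item by $e^2/Q$.

Otherwise, apply the argument of Case 2 of Lemma 3 to one offer-set with $\Lambda_t<L-1$. It yields options $o_c$ all of whose labels have $w_\lambda>L$. An item that excludes one of these labels has probability at most $1/Q$, by the item guard in its own offer-set. The other items form an admissible set, so there are fewer than $K$ of them.

In both cases, the average probability of the items is at most

$$\frac K{rp}+\frac{e^2}Q\le\frac9{p\rho}.$$

Hence $\bar g\le9/(p\rho)$ for every mixture. Since $\rho=m^{\beta'+o(1)}$ and $\beta'>\beta$, evaluating $\bar g$ for the output decides satisfiability. □
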